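# The Price of Refining a Subgame More Than Once

Claude

*Autonomous unpublished manuscript*

## Abstract

Max-margin refinement improves a blueprint strategy inside a subgame of a two-player zero-sum game without making it more exploitable. An agent with time to spare may want to refine the same subgame again in ever finer abstractions, with every version safe relative to the one before. We determine how much margin such a process can guarantee. We fix the trunk, leave the opponent unabstracted, scale utilities to $[0,1]$, and take the abstractions to be nested convex sets of strategies. Let $m$ be the optimal margin of the current abstraction. If the opponent has $n\ge2$ information sets at the root, the best margin that can be guaranteed at every stage is of order $m^{\varphi_n}$, up to a factor polynomial in $n$. Here $\varphi_2\approx1.618$ is the golden ratio, $\varphi_3\approx1.839$ is the tribonacci constant, and $\varphi_n\to2$. With no bound on $n$, a damped version of max-margin refinement guarantees $m^2/2$, and the constant $1/2$ is optimal. Our techniques need no knowledge of later abstractions, while the lower bounds are explicit examples that hold even if everything is known in advance.

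## Introduction

Strong agents for large imperfect information games start from a precomputed blueprint and improve it in the subgames that they reach. Moravcik et al. (2016) measure the improvement by the subgame margin, the smallest decrease in the opponent's counterfactual best response value at the root. A non-negative margin makes a refinement safe, and their max-margin technique finds the largest margin available in a given abstraction.

An agent can often afford more than one abstraction. It may solve a small one first and add actions while time remains, or it may improve a stored strategy between matches. In general, larger abstractions can produce worse strategies (Waugh et al. 2009), and safe refinement looks like a cure. If each solution becomes the baseline for the next, exploitability never increases. One might hope that the margin also stays close to optimal.

In this paper, we show that no technique achieves both goals, and we find the best compromise. The difficulty is that a refinement may lower some of the opponent's values by far more than the margin. Later refinements must preserve these surplus gains, and this can stop them from using better actions.

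We call a sequence of refinements *monotone* if each has non-negative margin relative to its predecessor. Let $\varphi_n\in(1,2)$ be the solution of

$$\varphi^{-1}+\varphi^{-2}+\dots+\varphi^{-n}=1 .$$

For a fixed trunk, an unabstracted opponent, utilities in $[0,1]$ and nested convex abstractions, we prove the following.

1. With $n\ge2$ root information sets, a monotone technique obtains margin $m^{\varphi_n}/(16n^5)$ at every stage. There are subgames with arbitrarily small optimal margins in which every monotone sequence falls below $2m^{\varphi_n}$ at some stage.
2. For all $n$, a monotone technique obtains margin $m^2/2$. No larger constant works for all $n$, even for small $m$.
3. Over two stages, keeping a fraction $\rho$ of the optimal margin requires giving back $\rho^2$ of the utility range at some root information set in the worst case. This amount is also sufficient.

The lower bounds in the first two results persist if we require only that exploitability never increase, provided that subgames are refined separately and the guarantee is positive at $m=1/2$.

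## Previous Work

Burch, Johanson, and Bowling (2014) introduced safe re-solving, and Moravcik et al. (2016) added the margin objective. Brown and Sandholm (2017) enlarged the margins using the opponent's earlier mistakes. Their nested solving makes each solution part of a new blueprint. Zhang and Sandholm (2021) obtain non-increasing exploitability for knowledge-limited solving by writing each solution back into the blueprint. These results do not compare repeated refinement with the best margin of the current abstraction.

The closest negative results for subgames are due to Kubíček, Lisý, and Sandholm (2026). They show that a single gadget game can miss the optimal continuation, and that some re-solving solutions can beat every max-margin solution. Our bounds concern repeated refinement and do not depend on a choice of gadget.

When a whole game is solved against an unabstracted opponent, enlarging one's own strategy set cannot hurt (Waugh et al. 2009). The anytime double oracle algorithm relies on this fact (McAleer et al. 2022). We quantify what the same property costs when subgames are refined separately.

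There is also a connection to bargaining. Maximizing the margin resembles the egalitarian solution, which is monotone when utility can be freely discarded (Kalai 1977). A player in a game cannot discard gains at will. Conflicts between monotonicity and efficiency are classical (Luce and Raiffa 1957), but we do not require efficiency. We borrow the ideal point of Kalai and Smorodinsky (1975) in our second technique. Taking a small step toward a better strategy for a quadratic improvement is familiar from conservative policy iteration (Kakade and Langford 2002).

## Background and Notation

We consider finite two-player zero-sum games with perfect recall, and we refine the strategy of player $p_1$ against $p_2$. The **exploitability** of a strategy is its loss against a best response, relative to the value of the game.

### Subgames and Gains

A **subgame** $S$ is a set of histories closed under descendants and under both players' augmented information sets. The strategy of $p_1$ in the trunk is fixed. Player $p_2$ has $n$ information sets $I_i$ at the root of $S$, each reachable against this trunk strategy. His utilities in $S$ lie in $[0,1]$.

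We write strategies of $p_1$ in $S$ as realization plans, so a convex combination of strategies is a private lottery between them. The **blueprint** is $x_0$. Let $CBV_i(x)$ be the largest expected utility that $p_2$ can obtain against $x$ conditional on $I_i$, using any strategy of the real game. The **gain** at $I_i$ and the **subgame margin** are

$$g_i(x)=CBV_i(x_0)-CBV_i(x),\qquad SM(x)=\min_i g_i(x).$$

We use one published result (Moravcik et al. 2016, Theorem 1). If $g_i(x')\ge g_i(x)$ for all $i$, then replacing $x$ by $x'$ in $S$ does not increase the exploitability of the combined strategy.

Each $CBV_i$ is a maximum of affine functions with values in $[0,1]$. For $\mu\in[0,1]$, this gives

$$(1-\mu)g_i(x)+\mu g_i(y)\;\le\; g_i\big((1-\mu)x+\mu y\big)\;\le\;(1-\mu)g_i(x)+\mu. \tag{1}$$

The left inequality is concavity. For the right one, a best response to $x$ earns at least $(1-\mu)CBV_i(x)$ against the mixture, and $CBV_i(x_0)\le1$.

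### Repeated Refinement

**Definition 1.** *An abstraction is a compact convex set of $p_1$ strategies in $S$ that contains $x_0$. A chain is a finite sequence of abstractions $A_1\subseteq A_2\subseteq\cdots$. The optimal margin at stage $t$ is $m_t=\max_{x\in A_t}SM(x)$, and $m_0=0$.*

This covers perfect recall action and card abstractions that can represent the blueprint. Max-margin refinement computes a strategy $z_t\in A_t$ with $SM(z_t)=m_t$.

**Definition 2.** *A refinement sequence consists of strategies $x_t\in A_t$. It is monotone if $g_i(x_t)\ge g_i(x_s)$ for all $i$ and all $0\le s<t$. It is monotone below $\tau$ if this holds whenever $g_i(x_s)\le\tau$.*

Along a monotone sequence, exploitability never increases. A technique is **online** if it chooses $x_t$ without knowing the later abstractions or their number.

## Two Ways to Repeat Max-Margin Refinement

All our examples are **table subgames**. Each root information set of $p_2$ is a single history and owns one or two rows of a table. Player $p_2$ privately picks one of the rows of his information set. Player $p_1$ observes nothing and picks a column. If the selected entry is $w\in[0,1]$, then $p_2$ receives $1-w$.

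The blueprint is column 0, where every information set has a row with entry 0. Thus $g_i(x)$ is the smallest expected entry among the rows of $I_i$, and all gains are non-negative. The abstraction $A_t$ consists of all distributions on columns $0,\dots,t$. We write $\lambda_t$ for the probability that $x_t$ avoids column 0.

| Set | Row | Column 0 | Column 1 | Column 2 |
|---|---|---|---|---|
| $I_0$ | slow | $0$ | $\epsilon$ | $M$ |
| $I_1$ | fast | $0$ | $1$ | $M$ |
| $I_1$ | cap | $\beta$ | $\beta-\epsilon$ | $M$ |

Table 1: A subgame with $0<\epsilon<M\le1$ and $2\epsilon\le\beta\le1$. The slow row is smallest in every column, so $SM=g_0$, $m_1=\epsilon$ and $m_2=M$. The unique max-margin solutions are columns 1 and 2.

### Restarting from the Blueprint

We can solve every abstraction against the original blueprint. With $\beta=1$ and $M=2\epsilon$, the gains move from $(\epsilon,1-\epsilon)$ to $(2\epsilon,2\epsilon)$. Suppose that the trunk is a chance move that selects $I_1$ with probability $1-\epsilon$. The finer abstraction then increases exploitability by more than $1-4\epsilon$, nearly the whole utility range.

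### Continuing from the Last Solution

We can instead make the first solution the new baseline. With $\beta=1$ and $M=1/2$, every strategy satisfies $g_0+g_1\le1$. The first solution has $g_1=1-\epsilon$, so no safe continuation has margin above $\epsilon$ relative to the blueprint. Skipping the first refinement would have given margin $1/2$.

### Discussion

Restarting keeps the optimal margin but loses monotonicity. Continuing keeps monotonicity but guarantees no positive function of the optimal margin. In both cases, the first step creates a gain much larger than the margin.

## Our Technique

We first control the surplus gains by damping the max-margin solution. We then use a different optimization to obtain a better exponent for each fixed $n$.

### Damped Refinement

At stage $t$, compute the max-margin solution $z_t$ against the original blueprint, and set

$$x_t=(1-\mu_t)x_{t-1}+\mu_t z_t,\qquad \mu_t=\frac{m_t-m_{t-1}}{1-m_{t-1}}.$$

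If $m_{t-1}=1$, take $\mu_t=0$.

**Theorem 1.** *For every subgame and chain, damped refinement is online and monotone, and $SM(x_t)\ge m_t^2/2$ at every stage.*

The step size keeps every gain at most $m_t$, so later max-margin solutions are at least as good at every root information set. All formal proofs are in Appendix A.

### Optimization Formulation

A large gain is harmless while it remains well below what the abstraction could achieve at that information set. To detect this, we compute the ideal gains

$$u_i=\max\{g_i(y): y\in A_t,\ SM(y)\ge0\}.$$

For a polyhedral abstraction, each is a linear program with the usual re-solving constraints. Let $z$ be the average of the $n$ maximizers and let $a=\min_i u_i$. Then $a\ge m_t$, and concavity gives $g_i(z)\ge u_i/n$.

For $n\ge2$, write $\varphi=\varphi_n$ and define $e_j=\sum_{k=1}^{n-j}\varphi^{-k}$. These exponents satisfy

$$1=e_0>e_1>\dots>e_{n-1}>\tfrac12,\qquad e_n=0,\qquad 1+e_j=\varphi\, e_{j-1}. \tag{2}$$

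**Gap refinement** maintains a threshold $\theta$, initially 0. If $a\le\theta$, it keeps $x_t=x_{t-1}$. Otherwise it performs an update.

1. Choose $j\in\{1,\dots,n\}$ such that the interval $(a^{e_{j-1}},a^{e_j}]$ contains no $u_i$. Such a $j$ exists because the $n$ intervals are disjoint and the smallest $u_i$ lies in none of them.
2. Set $x_t=(1-\mu)x_{t-1}+\mu z$, where $\mu=a^{e_j}/(4n^2)$.
3. Set $\theta=2n\,a^{e_{j-1}}$.

**Theorem 2.** *For every subgame with $n\ge2$ and every chain, gap refinement is online and monotone, and $SM(x_t)\ge m_t^{\varphi_n}/(16n^5)$ at every stage.*

For information sets above the empty interval, the step is small compared with the ideal gain. Those below it may reach their ideal gains, but the next update waits until all ideal gains have grown well past that level.

## Lower Bounds

Both lower bounds come from one construction, which generalizes Table 1.

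### Trap Construction

Start with a table subgame with *early* columns $0,\dots,T$. Assume that one information set has a single *slow* row $0=w_0<w_1<\dots<w_T$, and that this row is smallest in every column. Choose $\eta>0$ and levels

$$(1+\eta)w_T\le\beta_1<\dots<\beta_L\le1.$$

We make two additions.

1. For each level $\ell$, add an information set, called a **trap**, with two rows. In the early columns, its fast row is $(0,1,\dots,1)$ and its cap row has entries $\beta_\ell-\eta w_k$.
2. For each level $\ell$, add a *late* column $T+\ell$. Its entry in every row is $w_{T+\ell}=\beta_\ell/(1+\eta)$.

**Lemma 3.** *In the resulting subgame, $SM(x)$ is the expected entry of the slow row, and $m_t=w_t$ at every stage. If a sequence is monotone below $\beta_\ell$ and has $\lambda_s\ge\beta_\ell$ for some $s\le T$, then $SM(x_{T+\ell})\le SM(x_s)$.*

Once the opponent prefers the cap row, any improvement in the margin would raise his value at the trap.

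### The Optimal Exponent and Constant

**Theorem 4.** *For every $n\ge2$ and $\tau\in(0,1]$, there is a table subgame with $n$ root information sets and $n$ stages, all with $0<m_t\le\tau$, such that every sequence that is monotone below $\tau$ has a stage with*

$$SM(x_t)<2m_t^{\varphi_n}.$$

A small first step earns little margin at stage 1. A larger one triggers a trap and earns too little at a later stage. The exponents in (2) make all $n$ cases equally bad.

**Theorem 5.** *For every $c>1/2$ and $\tau\in(0,1]$, there is a table subgame with $0<m_t\le\tau$ at all stages such that every sequence that is monotone below $\tau$ has a stage with $SM(x_t)<c\,m_t^2$. The number of root information sets depends on $c$ and $\tau$.*

These subgames are fixed before the sequence is chosen, so foresight and computing power do not help. Private randomization does not help either, since it only produces another realization plan.

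### Allowing a Loss

We may prefer to keep a constant fraction of the margin and tolerate some loss of earlier gains. The necessary loss does not shrink with the margin.

**Theorem 6.** *Let $\rho\in(0,1]$. For chains with two stages, an online technique achieves $SM(x_t)\ge\rho m_t$ at both stages and $g_i(x_2)\ge g_i(x_1)-\rho^2$ for all $i$. The loss $\rho^2$ cannot be replaced by a smaller constant, even with $n=2$, a known chain and arbitrarily small $m_2$.*

### From Gains to Exploitability

Monotonicity protects every root information set. A technique that knows the trunk might hope to protect only those that matter. We show that this does not improve the worst case.

Consider a game with several disjoint subgames, each with its own chain. A **local scheme** chooses one refinement sequence for each subgame, possibly with full knowledge of the game. Choosing a stage in every subgame, with stage 0 allowed, gives a combined strategy. The only restriction is that play in one subgame does not depend on how far the others have been refined.

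A scheme is **pathology-free** if advancing any one subgame never increases exploitability. It **guarantees $f$** if $SM(x_t)\ge f(m_t)$ in every subgame at every stage $t\ge1$. The techniques of Theorems 1 and 2 give pathology-free local schemes.

**Theorem 7.**

*(i) Let $n\ge2$. Suppose that $f(1/2)>0$ and $f(m)\ge2m^{\varphi_n}$ for all sufficiently small $m>0$. Then there is a game, with $n$ root information sets per subgame, in which no pathology-free local scheme guarantees $f$. The same holds for some $n$ if $2m^{\varphi_n}$ is replaced by $cm^2$ with $c>1/2$.*

*(ii) For $\rho\in(0,1]$ and $\delta<\rho^2/2$, there is a game with two subgames in which every local scheme that guarantees $f(m)=\rho m$ has a step that increases exploitability by more than $\delta$.*

The reason is that refinements elsewhere in the game can make any root information set the one that determines exploitability.

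## Conclusion

A single max-margin refinement obtains the full margin $m$. If every refinement must be safe relative to its predecessor, the best guarantee at all stages is of order $m^{\varphi_n}$ for fixed $n\ge2$. Across all $n$, damping the existing solution attains the optimal quadratic guarantee $m^2/2$. An agent that only needs safety relative to its original blueprint can avoid this cost by keeping that blueprint as the baseline.

These are worst-case results. Our examples use action abstractions, and we have not measured the effect in poker. The dependence on $n$ of the constant between Theorems 2 and 4 remains open.

## Appendix A

### Proof of Theorem 1

We show by induction that $m_t^2/2\le g_i(x_t)\le m_t$ for all $i$. This is clear for $t=0$. Write $a=m_{t-1}$, $b=m_t$ and $\mu=\mu_t$. Then $0\le a\le b\le1$, $\mu\in[0,1]$ and $\mu(1-a)=b-a$. Convexity gives $x_t\in A_t$.

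Since $g_i(z_t)\ge b\ge g_i(x_{t-1})$, the left side of (1) shows that the step is monotone. The right side gives $g_i(x_t)\le(1-\mu)a+\mu=b$. Finally, using $a^2/2\le ab$,

$$g_i(x_t)\ge\frac{a^2}2+\mu\Big(b-\frac{a^2}2\Big)\ge\frac{a^2}2+\mu b(1-a)=\frac{a^2}2+b(b-a)\ge\frac{b^2}2. \qquad\blacksquare$$

### Proof of Theorem 2

The values $u_i$ lie in $[0,1]$ and never decrease along the chain. An update sets $\theta\ge2na$, so $a$ grows by a factor of at least 4 between consecutive updates.

At an update, call $i$ *low* if $u_i\le a^{e_{j-1}}$ and *high* otherwise. A high index satisfies $u_i>a^{e_j}$, which forces $j\le n-1$.

**Monotonicity.** We claim that just before every update, $g_i(x_{t-1})\le u_i/n$ for all $i$. Since $g_i(z)\ge u_i/n$, the claim and (1) make that update monotone. We argue by induction over updates, so all earlier gains are non-negative. Fix $i$, and let $U$ be the value of $u_i$ at the current update.

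Consider the last earlier update at which $i$ was low, and let $\theta'$ be the threshold it set. Its output had non-negative margin. Its gain at $i$ was therefore at most the ideal gain at that time, which was at most $\theta'/(2n)$. The next update had $\theta'<a\le U$. Hence that gain was at most $U/(2n)$. If $i$ was never low, we start instead from $g_i(x_0)=0$.

At each later update before the current one, $i$ was high. By (1), such an update raised $g_i$ by at most $a^{e_j}/(4n^2)$. Group these updates by their index $j\le n-1$. Within a group, the numbers $a^{e_j}$ are below $U$, and each is at least twice the preceding one because $e_j>1/2$. Their sum is thus at most $2U$. Therefore

$$g_i(x_{t-1})\le\frac U{2n}+(n-1)\frac{2U}{4n^2}\le\frac Un,$$

which proves the claim.

**Margin.** Just after an update, (1) and (2) give

$$SM(x_t)\ge\frac{\mu a}{n}=\frac{a^{1+e_j}}{4n^3}=\frac{(\theta/2n)^{\varphi}}{4n^3}\ge\frac{\theta^{\varphi}}{16n^5}.$$

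The bound $SM(x_t)\ge\theta^\varphi/(16n^5)$ also holds initially and persists between updates. At the end of every stage, $m_t\le a\le\theta$. $\blacksquare$

### Proof of Lemma 3

In an early column, $\beta_\ell-\eta w_k\ge w_k$, and the fast entry is also at least $w_k$. Late columns are constant. Thus the slow row remains smallest in every column, and $SM(x)$ is its expected entry. The row is non-decreasing, so $m_t=w_t$.

If $s\le T$ and $\lambda_s\ge\beta_\ell$, the gain of $x_s$ at trap $\ell$ is

$$\min\{\lambda_s,\ \beta_\ell-\eta\,SM(x_s)\}=\beta_\ell-\eta\,SM(x_s)\le\beta_\ell.$$

By assumption, the gain of $x_{T+\ell}$ there is at least as large.

In every column $k\le T+\ell$, the cap entry of this trap is at most $\beta_\ell-\eta w_k$. For early columns this is an equality. For late columns the entry is $w_k$, and $(1+\eta)w_k\le\beta_\ell$. Hence the gain of $x_{T+\ell}$ at the trap is at most $\beta_\ell-\eta\,SM(x_{T+\ell})$. Comparing the two bounds proves the lemma. $\blacksquare$

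### Proof of Theorem 4

Choose $\epsilon\in(0,1/2)$ with $(2\epsilon)^{e_{n-1}}\le\tau$, and put $\beta_j=(2\epsilon)^{e_j}$ for $0\le j\le n$. Then $2\epsilon=\beta_0<\dots<\beta_n=1$.

Apply the trap construction to the single row $(0,\epsilon)$, with $T=1$, $\eta=1$ and levels $\beta_1,\dots,\beta_{n-1}$. The result has $n$ root information sets and $n$ stages, with $m_{j+1}=\beta_j/2\le\tau$ for $0\le j\le n-1$.

Given a sequence that is monotone below $\tau$, let $j$ be the largest index in $\{1,\dots,n-1\}$ with $\lambda_1\ge\beta_j$. If there is none, let $j=0$. In both cases $\lambda_1\le\beta_{j+1}$. Also $SM(x_{j+1})\le SM(x_1)$, by Lemma 3 if $j\ge1$ and trivially if $j=0$. Using (2),

$$SM(x_{j+1})\le\epsilon\beta_{j+1}=\tfrac12(2\epsilon)^{1+e_{j+1}}=\tfrac12\beta_j^{\varphi}=2^{\varphi-1}m_{j+1}^{\varphi}<2m_{j+1}^{\varphi}.\qquad\blacksquare$$

### Proof of Theorem 5

**Construction.** Since $c>1/2$, we can choose $T$ so large that

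$$c\sum_{t=1}^{T-1}\frac{t^2}{(t+1)(t+2)}\ge\frac{T+1}2,\qquad cT^2>\frac{(T+2)^2}2. \tag{3}$$

Choose an integer $K>T$ so large that $h=\tau/K$ satisfies $hT^2\le1$ and $Th\le\tau^2/2$.

The slow row is $w_k=kh$ for $0\le k\le T$. For each $r=1,\dots,T-1$, add an information set $R_r$ with one row. This row has entry 1 in columns $1,\dots,r$ and entry $w_k$ in every other early column $k$. Apply the trap construction with $\eta=1/T$ and levels $kh$ for $k=T+1,\dots,K$. The late stage belonging to level $kh$ has optimal margin $M_k=khT/(T+1)$. All optimal margins lie in $(0,\tau]$.

Suppose that a sequence is monotone below $\tau$ and has $SM(x_t)\ge cm_t^2$ at every stage.

**Step 1: the early weights are below $\tau$.** If $\lambda_s\ge\tau=Kh$ for some $s\le T$, then Lemma 3 bounds the margin at the last stage by $Th$. By (3), $Th\le\tau^2/2<cM_K^2$, a contradiction. Hence $\lambda_s<\tau$ for all $s\le T$.

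**Step 2: the early weights accumulate.** The gain of $x_r$ at $R_r$ is $\lambda_r<\tau$, so all later strategies gain at least $\lambda_r$ there. Write $\Lambda_t=\lambda_1+\dots+\lambda_t$, with $\Lambda_0=0$.

Fix $1\le t\le T$. Divide the slow row by $h$ and add the rows of $R_1,\dots,R_{t-1}$. The sum is 0 in column 0. In column $k\in\{1,\dots,t\}$ it is

$$k+(t-k)+(k-1)kh\le t+1.$$

Taking the expectation under $x_t$ gives

$$SM(x_t)/h+\Lambda_{t-1}\le(t+1)\lambda_t. \tag{4}$$

Substitute $SM(x_t)\ge ct^2h^2$ and $\lambda_t=\Lambda_t-\Lambda_{t-1}$ to obtain

$$\frac{\Lambda_t}{t+2}\ge\frac{\Lambda_{t-1}}{t+1}+\frac{c\,h\,t^2}{(t+1)(t+2)}.$$

Summing over $t<T$ and using (3), we get $h\Lambda_{T-1}\ge d^2/2$, where $d=(T+1)h$. Now (4) at $t=T$ yields

$$SM(x_T)\le d\lambda_T-d^2/2\le\lambda_T^2/2. \tag{5}$$

**Step 3: a trap is triggered.** By (3), $SM(x_T)\ge cT^2h^2>d^2/2$. Hence (5) forces $\lambda_T>d$. Let $k=\lfloor\lambda_T/h\rfloor$. Then $T+1\le k<K$, and

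$$\lambda_T\ge kh\ge\frac{k}{k+1}\lambda_T\ge\frac{T+1}{T+2}\lambda_T.$$

In particular, $M_k\ge\lambda_TT/(T+2)$. By Lemma 3 and (5), the margin at the late stage of level $kh$ is at most $\lambda_T^2/2$. By (3), this is less than $cM_k^2$, a contradiction. $\blacksquare$

### Proof of Theorem 6

For the technique, take $x_t=(1-\rho)x_{t-1}+\rho z_t$. By (1), we have $\rho m_1\le g_i(x_1)\le\rho$ and $g_i(x_2)\ge(1-\rho)g_i(x_1)+\rho m_2$. Both guarantees follow.

For the lower bound, use Table 1 with $\beta=\rho$, $0<M\le\rho/2$ and $\epsilon=M^2$. The condition $SM(x_1)\ge\rho\epsilon$ forces $\lambda_1\ge\rho$. If $x_2$ plays column 2 with probability $q$, then $\rho M\le SM(x_2)\le\epsilon+qM$, so $q\ge\rho-M$. Consequently,

$$g_1(x_1)\ge\rho-M^2,\qquad g_1(x_2)\le\rho-q(\rho-M)\le\rho-(\rho-M)^2. \tag{6}$$

The loss is at least $\rho^2-2\rho M$, which tends to $\rho^2$ as $M\to0$. $\blacksquare$

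### Proof of Theorem 7

Both parts use the same trunk. Player $p_2$ privately selects an index $i$. Chance then publicly selects one of $N$ table subgames uniformly, and play enters it at root information set $i$. If $G_i$ is the sum of the gains at index $i$ over all subgames, the best response value of $p_2$ is $1-\min_iG_i/N$. Relative to the blueprint, exploitability therefore falls by exactly $\min_iG_i/N$.

(i) Choose $0<\tau\le\min\{1,f(1/2)\}$ such that the assumed lower bound on $f$ holds on $(0,\tau]$. Let $S$ be the corresponding subgame from Theorem 4 or 5, with $n$ root information sets. Add $n$ *probe* subgames, so that $N=n+1$. Probe $j$ has one row per information set and columns 0 and 1. Column 0 is zero. Column 1 has entry $1/2$ at index $j$ and entry 1 elsewhere, so the optimal margin is $1/2$.

Suppose that a pathology-free local scheme guarantees $f$. In probe $j$ it plays column 1 with some probability $q\ge2\tau$. Put this probe at stage 1, the other probes at stage 0, and $S$ at stage $s$. Then

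$$G_j=g_j(x_s)+q/2,\qquad G_i\ge q\ge\tau+q/2\quad(i\ne j).$$

If $g_j(x_s)\le\tau$, the minimum is $g_j(x_s)+q/2$. After advancing $S$ to stage $t>s$, the minimum is at most $g_j(x_t)+q/2$. Exploitability cannot increase, so $g_j(x_t)\ge g_j(x_s)$.

This holds for every $j$, so the sequence in $S$ is monotone below $\tau$. Theorem 4 or 5 now gives a stage that violates the guarantee.

(ii) Let $N=2$. The first subgame is the one in the proof of Theorem 6. The second has the single row $(0,1)$ at index 0 and the single row $(0,M^2)$ at index 1. To keep a fraction $\rho$ of its optimal margin, the scheme must play its column 1 with probability at least $\rho$. Keep this second subgame at stage 1.

With the first subgame at stage 1, we have $G_0\ge\rho$, and (6) gives $G_1\ge\rho-M^2$. With the first subgame at stage 2, (6) gives $G_1\le\rho-(\rho-M)^2+M^2$. Exploitability thus increases by at least $\big((\rho-M)^2-2M^2\big)/2$, which exceeds $\delta$ for sufficiently small $M$. $\blacksquare$
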